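\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{Assumption}[thm]{Assumption}
\newenvironment{Proof}{\noindent\textsc{Proof.}}{\hfill$\Box$\vspace{2mm}}

\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Polynomial-Time Approximation Scheme for Multidimensional Screening with Log-Concave Types and Arbitrary Convex Costs}
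\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an approximation scheme for the convexity-constrained variational problem of a screening monopolist whose running time is polynomial in the dimension. The cost function and the set of products are only assumed to be convex, and the types may follow any log-concave law, with no independence. The scheme rests on a structure theorem: a menu of two-part tariffs, each valid on an ellipsoid, is nearly optimal, and the number of tariffs depends on the accuracy alone. For the Rochet--Chon\'e problem, and for the sale of many goods under any convex feasibility constraint, we obtain a fraction $1-\eps$ of the optimal profit.
\end{abstract}

\section{Introduction}

The pricing problem of a monopolist who cannot observe the tastes of her customers goes back to Mussa and Rosen \cite{MR}, who solved it when tastes depend on one parameter. With $n$ parameters it becomes, as in Rochet and Chon\'e \cite{RC}, the maximization of an integral over the convex functions of $n$ variables. Explicit solutions are rare, and many numerical methods have been proposed (\cite{CLM}, \cite{AM}, \cite{Ob}, \cite{MO}, \cite{Mi}). Our starting point is that of Ekeland and Moreno-Bromberg \cite{EM}, who place $k^n$ types on a grid and build an envelope of affine functions. Their paper closes on an obstacle common to all these methods, namely that the work is exponential in $n$. Since $n$ is the number of goods or of product attributes, this rules out most markets.

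Without assumptions on the types the obstacle is real. Dughmi, Han and Nisan \cite{DHN} show that exponentially many samples may be needed, and Hart and Nisan \cite{HN} that menus of bounded size guarantee no fraction of the optimal revenue. The algorithms of Cai, Daskalakis and Weinberg \cite{CDW} are polynomial in the number of types, which is again exponential in $n$. The published schemes known to us that do better concern costless goods and particular product sets. They require either symmetry among the goods \cite{DW} or independent values (\cite{CH}, \cite{KMSSW}); recently Lin, Shi and Xie \cite{LSX} settled the case of an additive buyer with independent values. For values that form a Markov random field there are learning results \cite{BCD} and approximation ratios that deteriorate with the dependence \cite{CO}. Closest to us in spirit is Armstrong \cite{Ar}. He shows that a two-part tariff is nearly optimal when there are many products with independent tastes, and that a menu of such tariffs can handle a common factor in the tastes.

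In this paper we remove the exponential dependence on $n$ for every convex cost, every compact convex set of products and every log-concave law of the types. We also allow any law with a bounded density relative to a log-concave one, such as a bounded density on the cube of \cite{EM}. For fixed $\eps$, our algorithm takes polynomially many steps, each at worst a convex program in $n$ variables, and returns an admissible function whose profit is at least
\[
(1-\eps)\cP-\eps W.
\]
Here $\cP$ is the optimal profit and $W$ is the mean width of the product set under the centered types. The term $\eps W$ can be removed in the standard models, including the one in \cite{RC}. Affine envelopes cannot achieve this with fewer than exponentially many pieces. We therefore replace each affine piece by a {\sc plan}: in exchange for a fee, the agent may buy at cost any product in a small ellipsoid. A number of plans that depends only on $\eps$ turns out to suffice, whatever the correlations.

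The main step is to confine the agents' choices to $K$ balls whose radius is much smaller than $1/\log K$. For Gaussian vectors a related clustering was obtained from majorizing measures by De, Nadimpalli, O'Donnell and Servedio \cite{DNOS}; see also Nadimpalli \cite{Na}. We argue instead by displacement convexity and resampling. We rely on the Kannan--Lov\'asz--Simonovits inequality, recently proved by Bizeul, Klartag and Lehec \cite{BKL} from a criterion of Song and Zhang. To pass from utilities to profits we refund a small share of the markup, a device credited to Nisan in \cite{CHK} and developed by Madar\'asz and Prat \cite{MP}.

Section \ref{setting} states the problem. Section \ref{algorithm} describes the algorithm and proves the main result, Theorem \ref{main}. Section \ref{examples} treats the classical models and a risk minimization problem, and is followed by our conclusions. The results we quote and two technical lemmas are in the appendix.

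\section{Setting}\label{setting}

We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for its closed balls, and $c$ for large absolute constants that may change from line to line. Our notation is the following:
\begin{itemize}
\item $\mu$ is a probability measure on $\re^n$ with a log-concave density, mean $\bar\theta$ and covariance $\Sigma$. The interior of its support is $\Theta$. The law of the types is a probability measure $\rho\le\kappa\mu$; the main case is $\rho=\mu$, $\kappa=1$.

\item $Q\subset\re^n$ is compact and convex, with $0\in Q\ne\{0\}$. The cost $C:Q\to\re$ is convex and continuous, with $C(0)=0$.

\item $\cC:=\{v:\Theta\to[0,\infty)\mid v\text{ is convex and }\nabla v\in Q\text{ a.e.}\}$.

\item $m_v(\theta):=\theta\cdot\nabla v(\theta)-v(\theta)-C(\nabla v(\theta))$ and $I[v]:=\int m_v\,d\rho$.

\item $S_A(\theta):=\max_{q\in A}\{\theta\cdot q-C(q)\}$ for compact $A\subset Q$, and $S:=S_Q$.

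\item $\|x\|:=\max_{q,q'\in Q}(q-q')\cdot x$, a seminorm, and $W:=\int\|\theta-\bar\theta\|\,d\mu$.
\end{itemize}
An agent of type $\theta$ buys $\nabla v(\theta)$, keeps the utility $v(\theta)$ and leaves the principal the markup $m_v(\theta)\le S(\theta)$. The problem, with the sign convention of \cite[Section 4.1]{EM}, is
\[
\cP:=\sup_{v\in\cC}I[v].
\]
We extend each $v\in\cC$ to $\re^n$ as the supremum of its tangent planes. Since $0\in Q$, we have $|q\cdot x|\le\|x\|$ for all $q\in Q$.

\begin{definition}
A {\sc plan} is a pair $(A,t)$, where $A\subset Q$ is non-empty, compact and convex, and $t\ge0$ is a fee. It is {\sc ellipsoidal} if $A$ is the intersection of $Q$ with an ellipsoid. A {\sc catalogue} is a finite family of plans $(A_j,t_j)$, which we identify with the function
\[
w:=\max\{0,\,S_{A_1}-t_1,\ldots,S_{A_K}-t_K\}.
\]
\end{definition}

\begin{prop}\label{fees}
Every catalogue $w$ belongs to $\cC$. Where $w$ is differentiable, $m_w=t_j$ if $w=S_{A_j}-t_j$, and $m_w=0$ if $w=0$. In particular $m_w\ge0$ a.e.
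\end{prop}
\begin{Proof}
The function $w$ is the maximum of $0$ and of the affine functions $\theta\cdot q-C(q)-t_j$, $q\in A_j$. Where it is differentiable, its gradient is the slope of any of these that attains the maximum.
\end{Proof}

The running time will depend on a number $\gamma\ge1$ such that
\begin{equation}\label{gamma}
\E\|g\|\le\gamma W\qquad\text{for } g\sim N(0,\Sigma).
\end{equation}
By (F2) in the appendix, $\gamma=c\sqrt{\log(2n)}$ is always a valid choice.

\section{Description of the Algorithm}\label{algorithm}

\begin{Assumption}\label{model}
Each of the following counts as one step: an operation on real numbers; drawing a sample from $\mu$, $\rho$ or the standard Gaussian; maximizing a linear or concave quadratic function over $Q$; and computing $S_A(\theta)$, where $A$ is $Q$ or its intersection with an ellipsoid.
\end{Assumption}

Given $\eps\in(0,1)$, $\kappa$ and $\gamma$, let
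\[
\eta:=\frac{\eps}{c_2\kappa^2},\qquad r_0:=\exp\big(-e^{c_1/\eta^2}\big),\qquad K_0:=\lceil e^{1/r_0}\rceil,
\]
where $c_1$ comes from Proposition \ref{balls} and $c_2$ is a sufficiently large absolute constant. The algorithm has four stages:

\begin{enumerate}
\item We draw $\lceil c_2n^2/\eta\rceil$ independent pairs $(\theta,\theta')$ from $\mu\otimes\mu$. Let $\hat\Sigma$, $\hat W$ and $\hat S$ be the averages of $\frac12(\theta-\theta')(\theta-\theta')^T$, $\|\theta-\theta'\|$ and $S(\theta)$. We set $\hat M:=\hat S+6\hat W$ and $|q|_*^2:=q\cdot\hat\Sigma q$.

\item We draw $N:=\lceil\exp(c_2\gamma^2/r_0^4)\rceil$ independent vectors $g_i\sim N(0,\hat\Sigma)$. With $\sigma:=r_0^2\hat W/(12\gamma)$, we let $p_i$ maximize $\sigma g_i\cdot q-\frac12|q|_*^2$ over $Q$.

\item We form the list $\mathcal L$ of all catalogues of at most $K_0$ plans $(A,t)$ such that:
\begin{enumerate}
\item $A=\{q\in Q\mid |q-p_i|_*\le\hat r\}$ for some $i$, where $\hat r/\hat W$ is a power of $2$ in $[r_0,12]$;
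\item $t$ is an integer multiple of $\eta^2\hat M$ in $[0,\hat M/\eta]$.
\end{enumerate}

\item We draw $\lceil c_2\eta^{-4}\log(|\mathcal L|/\eta)\rceil$ types from $\rho$, and return the catalogue $\hat w\in\mathcal L$ that collects the largest total fee from them.
\end{enumerate}

\begin{rem}
No convexity constraint has to be imposed. By Proposition \ref{fees} the output is always admissible and never makes a loss.
\end{rem}

\subsection{Convergence of the Algorithm}

Replace $\theta$ by $x=\Sigma^{-1/2}(\theta-\bar\theta)$, the product $q$ by $\Sigma^{1/2}q/W$, its cost by $(C(q)-\bar\theta\cdot q)/W$, and $v$ by $v/W$. This divides all markups by $W$ and commutes with the algorithm. Hence there is no loss in making the following

\begin{Assumption}\label{normal}
The vector $X\sim\mu$ has mean zero and identity covariance, and $W=\E\|X\|=1$.
\end{Assumption}

Facts (F3) and (F1) of the appendix then give
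\begin{equation}\label{basic}
\diam Q\le4,\qquad \|x\|\le4|x|,\qquad \E\|X\|^2\le c.
\end{equation}
We first show that, under any convex price schedule $\pi$, the agents lose little if they must shop in a few very small balls. The absolute constant $\delta_0$ is that of Lemma \ref{code}.

\begin{prop}\label{balls}
Let $\pi:Q\to\re\cup\{+\infty\}$ be convex, lower semicontinuous and not identically $+\infty$, and let $0<\delta\le\delta_0$. There are $a_1,\ldots,a_K\in Q$ and $r\ge\exp(-e^{c_1/\delta})$ such that $r\log(2K)\le\delta$ and the loss
\[
\ell(x):=\max_{q\in Q}\{x\cdot q-\pi(q)\}-\max_{j\le K}\ \max_{q\in Q\cap B(a_j,r)}\{x\cdot q-\pi(q)\}
\]
satisfies $\E\,\ell(X)\le c\delta$.
\end{prop}
\begin{Proof}
We may assume $\min\pi=\pi(q_0)=0$. Let $u(x):=\max_Q\{x\cdot q-\pi(q)\}$, and let $F(x)$ maximize $x\cdot q-\pi(q)-\frac\delta2|q|^2$ over $Q$. Then
\begin{equation}\label{nearopt}
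x\cdot F(x)-\pi(F(x))\ge u(x)-8\delta,
\end{equation}
and in particular $0\le\pi(F(x))\le\|x\|+8\delta$. By strong concavity,
\[
\delta|F(x)-F(y)|^2\le(F(x)-F(y))\cdot(x-y)\le\|x-y\|.
\]
Put $\delta_1:=\delta$ and $\delta_{i+1}:=\delta_i^{330}$. Lemma \ref{code} provides measurable maps $Z_i:\re^n\to Q$, with at most $\exp(\delta_i^{-322})$ values, such that $\E|F(X)-Z_i(X)|\le16\delta_i$. Let $\cA_i$ be the partition generated by $Z_1,\ldots,Z_i$, null cells being ignored, and let $h_i:=1+\log|\cA_i|$. Then $h_i\le\delta_i^{-323}$, so
\begin{equation}\label{scales}
h_i\delta_{i+1}\le\delta^4.
\end{equation}

Let $L:=\lceil1/\delta\rceil$. We build a Markov chain $X_0,\ldots,X_L$ in which every term has law $\mu$. Write $\mu_P$ for $\mu$ conditioned on $P$. If $X_{j-1}$ lies in $P\in\cA_{2j-1}$, choose a cell $P'\in\cA_{2j}$ inside $P$ with probability $\mu(P')/\mu(P)$, regardless of the position of $X_{j-1}$ in $P$. Then move to $X_j\in P'$ according to a coupling of $\mu_P$ and $\mu_{P'}$ of least mean distance. By (F1) this distance is at most $c(1+\log(1/\mu(P')))$. Averaging over $P'$,
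\[
\E|X_j-X_{j-1}|\le ch_{2j}.
\]
The later moves preserve the cells of $\cA_{2j+1}$, hence
\[
\E|F(X_L)-F(X_j)|\le32\delta_{2j+1}.
\]
For $q,q'\in Q$, the number $|x\cdot(q-q')|$ is bounded by both $|x||q-q'|$ and $\|x\|$, and so by $(|x|\,|q-q'|\,\|x\|^2)^{1/3}$. H\"older's inequality, (\ref{basic}) and (\ref{scales}) give
\[
\E\big|(X_j-X_{j-1})\cdot(F(X_L)-F(X_j))\big|\le c(h_{2j}\delta_{2j+1})^{1/3}\le c\delta.
\]
Consequently the following sum almost telescopes:
\[
\sum_{j=1}^L\E\big[(X_j-X_{j-1})\cdot F(X_j)\big]\le\E\big[(X_L-X_0)\cdot F(X_L)\big]+cL\delta\le2+cL\delta.
\]
Fix a $j$ whose term is at most $c\delta$. Write $X=X_{j-1}$ and define the $Q$-valued vectors
\[
\bar q:=\E[F(X_j)\mid X],\qquad a:=\E[Z_{2j}(X_j)\mid X].
\]
By Jensen's inequality, the choice of $j$ and (\ref{nearopt}),
\begin{equation}\label{jensen}
\E[X\cdot\bar q-\pi(\bar q)]\ge\E[X_{j-1}\cdot F(X_j)-\pi(F(X_j))]\ge\E\,u(X)-c\delta.
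\end{equation}
Moreover $\E|\bar q-a|\le16\delta_{2j}$. Since $Z_{2j}(X_j)$ is determined by $P'$, the vector $a$ depends only on the coarser cell $P\in\cA_{2j-1}$.

Let $a_1,\ldots,a_K$ be the values of $a$ together with $q_0$, and let $r:=\delta_{2j}/\delta^2$. Then $r\log(2K)\le2rh_{2j-1}\le\delta$ by (\ref{scales}), and $r\ge\delta_{2L}\ge\exp(-e^{c_1/\delta})$ for an absolute $c_1$. If $|\bar q-a|\le r$, then $\ell(X)$ is at most $u(X)-X\cdot\bar q+\pi(\bar q)$, a non-negative variable whose mean is bounded in (\ref{jensen}). The opposite event has probability at most $16\delta^2$, and $\ell(X)\le\|X\|$ because $q_0$ is one of the centers. By the Cauchy--Schwarz inequality that event contributes at most $c\delta$.
\end{Proof}

Next we replace the price schedule on each ball by cost plus a fee. The statement leaves room for the errors made by the algorithm.

\begin{prop}\label{transfer}
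Let $v\in\cC$ and $0<\eta\le\delta_0$. There are $a_1,\ldots,a_K\in Q$ and $r\ge\exp(-e^{c_1/\eta^2})$, with $r\log(2K)\le\eta^2$, that have the following property. Let $\beta>0$, and let $A_1,\ldots,A_K$ be compact convex sets with
\[
Q\cap B(a_j,r)\subset A_j\subset Q,\qquad\diam A_j\le24r.
\]
Then there is a catalogue $w$ of at most $K$ plans $(A_j,t_j)$, with $t_j\in\beta\mathbb Z$, such that
\[
\int\big((1-\eta)m_v-m_w\big)_+\,d\mu\le c\,(\eta+\beta/\eta).
\]
\end{prop}
\begin{Proof}
Let $v^*$ be the convex conjugate of $v$; it is infinite outside $Q$. Apply Proposition \ref{balls} with $\delta=\eta^2$ to
\[
\pi:=(1-\eta)v^*+\eta C,
\]
and discard the indices $j$ for which $v^*\equiv+\infty$ on $A_j$. Put $S_j:=S_{A_j}$ and $v_j(x):=\max_{A_j}\{x\cdot q-v^*(q)\}$, so that $v_j\le v$. Both $S_j$ and $v_j$ have their gradients in $A_j$, hence $S_j-v_j$ is $24r$-Lipschitz. Choose $d_j$ within $2\beta$ of $\int(S_j-v_j)\,d\mu$ so that $t_j:=(1-\eta)d_j\in\beta\mathbb Z$. By (F1), the function $\Delta:=\max_j|S_j-v_j-d_j|$ satisfies
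\[
\E\,\Delta(X)\le cr\log(2K)+2\beta\le c\eta^2+2\beta.
\]
Let $w$ consist of the plans $(A_j,t_j)$ with $t_j\ge0$, and let $\xi:=(\ell+2\Delta)/\eta$.

Fix a point $x\in\Theta$ at which $v$ and $w$ are differentiable. For $q=\nabla v(x)$ we have $x\cdot q-\pi(q)=v(x)+\eta m_v(x)$. By the definition of $\ell$ there is a $j$ such that, at $x$,
\[
v+\eta m_v-\ell\le(1-\eta)v_j+\eta S_j\le S_j-t_j+\Delta.
\]
Let $k$ maximize $S_k-t_k$ at $x$, negative fees included. Then
\[
v+\eta m_v-\ell-\Delta\le S_k-t_k\le v_k+\eta d_k+\Delta\le v+\eta d_k+\Delta.
\]
Thus $d_k\ge m_v-\xi$ and, as $v\ge0$, also $S_k-t_k\ge\eta(m_v-\xi)$. If $m_v>\xi$, it follows that plan $k$ belongs to $w$ and attains its maximum, so
\[
m_w=t_k\ge(1-\eta)(m_v-\xi).
\]
If $m_v\le\xi$, the same lower bound holds because $m_w\ge0$. In both cases $(1-\eta)m_v-m_w\le\xi$, and $\E\,\xi(X)\le c(\eta+\beta/\eta)$.
\end{Proof}

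The centers $a_j$ depend on the unknown solution, but stage 2 finds them without knowing it. Let $M:=1+S(0)$.

\begin{prop}\label{search}
Fix $a_1,\ldots,a_K\in Q$ with $K\le K_0$. With probability at least $1-2\eta$,
\begin{equation}\label{good}
\tfrac12|\cdot|\le|\cdot|_*\le2|\cdot|,\qquad\tfrac12\le\hat W\le3,\qquad M\le\hat M\le20M,
\end{equation}
and for each $j$ there is an $i$ with $|p_i-a_j|_*\le r_0$.
\end{prop}
\begin{Proof}
Let $X'$ be an independent copy of $X$. We have $\E|X-X'|^4\le cn^2$ by (F1), and $1\le\E\|X-X'\|\le2$. By Chebyshev's inequality, with probability at least $1-\eta$ the first two statements in (\ref{good}) hold and the sample average of $\|X\|$ is at most $2$. Since $|S(x)-S(0)|\le\|x\|$, the third follows. We condition on this event.

Identify $q$ with $\hat\Sigma^{1/2}q$, so that $|\cdot|_*$ is the Euclidean norm. Then $p_i$ is the projection of $\sigma G$ on $Q$, where $G$ is a standard Gaussian vector. Fix $a\in Q$ and let $p$ be the projection of $a+\sigma G$. We have $|p-a|_*^2\le\sigma G\cdot(p-a)$. By (\ref{gamma}), (\ref{good}) and Jensen's inequality,
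\[
\E|p-a|_*^2\le\sigma\,\E\|g_1\|\le2\sigma\gamma\le r_0^2/2.
\]
Hence $|p-a|_*\le r_0$ with probability at least $1/2$. For any Borel set $E$ and vector $b$, the Cauchy--Schwarz inequality gives $\Prob(G+b\in E)^2\le e^{|b|^2}\Prob(G\in E)$. As $|a|_*\le8$ and $\sigma\ge r_0^2/(24\gamma)$, we obtain
\[
\Prob(|p_i-a|_*\le r_0)\ge\tfrac14\exp(-192^2\gamma^2/r_0^4).
\]
For $c_2$ large, all $N$ trials miss a given $a_j$ with probability at most $\eta/K_0$.
\end{Proof}

These propositions yield our main result, which we state without the normalization of Assumption \ref{normal}.

\begin{thm}\label{main}
Let $0<\eps<1$, and let $n,\mu,\rho,Q,C$ be as in Section \ref{setting}.
\begin{enumerate}
\item For every $v\in\cC$ there is a catalogue $w$ of at most $\exp\exp\exp(c/\eps^2)$ ellipsoidal plans such that
\[
\int\big((1-\eps)m_v-m_w\big)_+\,d\mu\le\eps W.
\]
\item With probability at least $1-\eps$, the output of the algorithm satisfies
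\[
I[\hat w]\ge(1-\eps)\cP-\eps W.
\]
For some $k$ depending only on $\eps$ and $\kappa$, the output has at most $k$ plans, and the algorithm uses at most $k(n^2+\gamma^2)$ sampled types and $e^{k\gamma^2}n^c$ steps. With $\gamma=c\sqrt{\log(2n)}$, which is always allowed, the number of steps is polynomial in $n$.
\end{enumerate}
\end{thm}
\begin{Proof}
We work under Assumption \ref{normal}. Part 1 is Proposition \ref{transfer} with $\eta=\eps/c$, $\beta=\eta^2$ and $A_j=Q\cap B(a_j,r)$, since $K\le e^{1/r}$.

For part 2, take $v\in\cC$ with $I[v]\ge\cP-\eta$, and let $r$ and $a_1,\ldots,a_K$ be given by Proposition \ref{transfer}. Then $r_0\le r\le1$ and $K\le K_0$. Suppose the event of Proposition \ref{search} occurs. One of the radii in stage 3 satisfies $3r\le\hat r\le6r$. For each $j$ let $A_j$ be the set of stage 3 with this radius, centered at a point $p_i$ with $|p_i-a_j|_*\le r_0$. By (\ref{good}) it contains $Q\cap B(a_j,r)$ and has diameter at most $24r$. Proposition \ref{transfer} with $\beta=\eta^2\hat M$ gives a catalogue $w$ with
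\[
I[w]\ge(1-\eta)I[v]-c\kappa\eta M.
\]
Delete the plans whose fee exceeds $\hat M/\eta$. By Proposition \ref{fees} this affects only types with $S\ge M/\eta$, and it costs at most
\[
\int_{\{S\ge M/\eta\}}S\,d\rho\le\frac{\kappa\eta}{M}\,\E\,S(X)^2\le c\kappa\eta M.
\]
What remains belongs to $\mathcal L$. By Hoeffding's inequality, with probability at least $1-\eta$ the average fee of every catalogue in stage 4 is within $\eta\hat M$ of its profit. Hence, with probability at least $1-3\eta$,
\begin{equation}\label{almost}
I[\hat w]\ge(1-\eta)\cP-c\kappa\eta M.
\end{equation}
If $S(0)\ge4\kappa$, the single plan $(Q,S(0)/2)$ is refused only when $\|x\|\ge2\kappa$. This has $\rho$-probability at most $1/2$, so $\cP\ge S(0)/4$. In all cases, then, $M\le4\cP+5\kappa$, and (\ref{almost}) gives the claim when $c_2$ is large.

Finally, $K_0$ and the numbers of radii and fees are bounded in terms of $\eta$. Thus $\log|\mathcal L|$ is at most $\gamma^2$ times a function of $\eta$, and the bounds on samples and steps follow.
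\end{Proof}

\section{Examples}\label{examples}

Throughout this section $\rho=\mu$, and $\E$ applied to a function of the type denotes its mean under $\mu$.

\subsection{Relative Error in the Standard Models}

Here we let $Q$ be closed and convex but possibly unbounded. We assume that $C\ge0$, that $S$ is finite on $\re^n$, and that for some $\Lambda\ge2$
\begin{equation}\label{doubling}
S(2\theta)\le\Lambda S(\theta)\ \text{ on }\re^n,\qquad S(-\theta)\le S(\theta)\ \text{ on }\Theta.
\end{equation}
The first condition holds with $\Lambda=2$ if $C=0$. It holds with $\Lambda=2^{p/(p-1)}$ if $C(sq)\le s^pC(q)$ for all $s\in[0,1]$ and some $p>1$, as one sees by taking $s^{1-p}=2$. The second holds if $\Theta$ and $Q$ lie in $\re^n_+$, or if $Q$ and $C$ are symmetric.

\begin{cor}\label{relative}
Under (\ref{doubling}) one can compute, with probability at least $1-\eps$, a catalogue $\hat w$ with $I[\hat w]\ge(1-\eps)\cP$. Its number of plans is bounded in terms of $\eps$ and $\Lambda$, and for fixed $\eps$ and $\Lambda$ the number of steps is polynomial in $n$. The programs of Assumption \ref{model} are solved over $Q_R:=\{q\in Q\mid C(q)\le R\}$ for a suitable $R$.
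\end{cor}
\begin{Proof}
We write $c_\Lambda$ for constants depending on $\Lambda$. Let $t>0$ satisfy $\mu(S\le t)\ge3/4$. The symmetric convex set $D:=\{\theta\mid S(\theta)\le t,\ S(-\theta)\le t\}$ has measure at least $3/4$, and $S\le\Lambda^jt$ on $2^jD$. By (F4), $\E S^2\le c_\Lambda t^2$. The function $(S-t)_+$ earns $t\mu(S>t)\le\cP$, so any $t>4\cP$ will do. Therefore
\begin{equation}\label{moments}
\cP\le\E S\le(\E S^2)^{1/2}\le c_\Lambda\cP<\infty,
\end{equation}
and we may assume $\cP>0$. On $Q_R$ we have $\theta\cdot q\le S(\theta)+R$ for all $\theta$. Hence $Q_R$ is compact, and its width satisfies $W\le2\E\|\theta\|\le4(\E S+R)$.

Given $v\in\cC$, let $v_R$ be the supremum of $0$ and of the tangent planes of $v$ at the points where $m_v>0$ and $S\le R/\Lambda$. At such a point $q=\nabla v(\theta)$ satisfies $C(q)\le2\theta\cdot q-C(q)\le S(2\theta)\le R$. Thus $v_R$ is admissible for $Q_R$, and $m_{v_R}=m_v$ at almost all these points. The tangent planes lie below $S_{Q_R}$, so $v_R^*\ge C$ on $Q_R$, which gives $m_{v_R}\ge0$ a.e. It follows that
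\[
I[v]-I[v_R]\le\E\big[S\,1_{\{S>R/\Lambda\}}\big]\le\Lambda\,\E S^2/R.
\]
By (\ref{moments}) and Chebyshev's inequality, $c_\Lambda/\eps$ samples estimate $\E S$ within a factor $2$ with probability at least $1-\eps/2$. Let $R$ be $c_\Lambda/\eps$ times the estimate. Passing to $Q_R$ then loses at most $\eps\cP/2$, and $W\le c_\Lambda\cP/\eps$. We conclude by Theorem \ref{main} with accuracy $\eps^2/c_\Lambda$.
\end{Proof}

Take $C=0$ and let $Q\subset[0,1]^n$ be the convex hull of the feasible bundles, the empty one included. The corollary then covers the sale of $n$ goods, with lotteries allowed, to a buyer with any log-concave law of non-negative values. This includes additive, unit-demand and matroid-constrained buyers.

\subsection{The Rochet--Chon\'e Problem in High Dimension}

Let $Q=\re^n_+$ and $C(q)=\frac12|q|^2$, and let $\mu$ be any log-concave law on $\re^n_+$. The first two examples of \cite{EM} are of this kind. The seminorm attached to $Q_R$ lies between $\sqrt{2R}\,|x|$ and $2\sqrt R\,|x|$, and (F3) gives $\E|\theta-\bar\theta|\ge\frac14\sqrt{\operatorname{tr}\Sigma}$. We may thus take $\gamma=6$. Corollary \ref{relative} then needs only $k(\eps)n^c$ steps, with an exponent that does not depend on $\eps$. The same is true of Theorem \ref{main} for any $Q$ and $C$ when $\mu$ is Gaussian, since then $\gamma=1$.

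No method whose output is an explicit affine envelope can match this, wherever it places its nodes.

\begin{prop}
Let $\mu$ be uniform on $[1,2]^n$, with $n$ large. If $v\in\cC$ is a maximum of $N$ affine functions and $I[v]\ge0.97\,\cP$, then $N\ge e^{n/40}$.
\end{prop}
\begin{Proof}
Write the slopes as $\bar\theta+b_j$ and put $Y=\theta-\bar\theta$. As $v\ge0$,
\[
I[v]\le\tfrac12|\bar\theta|^2+\E\max_j\big\{Y\cdot b_j-\tfrac12|b_j|^2\big\}\le\tfrac98n+\tfrac14\log N,
\]
because $\E\exp(4Y\cdot b-2|b|^2)\le1$ by Hoeffding's lemma. By the law of large numbers, a function $(S-t)_+$ earns $(\frac76-o(1))n$. The claim follows from $4(0.97\cdot\frac76-\frac98)>\frac1{40}$.
\end{Proof}

\subsection{An Example with Non-homogeneous Cost}

Without a condition such as (\ref{doubling}), the term $\eps W$ in Theorem \ref{main} is needed. Let $n=1$, let $\mu$ be the standard exponential law, and take $Q=[0,e^L]$ and $C(q)=q\log q-q$. The function $v(\theta)=S(\theta-1)$ has markup $m_v=v'\ge0$, which equals $e^{\theta-1}$ on $(0,L)$. Hence $\cP\ge L/e$. On the other hand, a fee $t$ is paid only by types with $t\le S(\theta)\le e^\theta$, so each plan earns at most $1$. A bounded number of plans therefore earns a vanishing share of $\cP$ as $L\to\infty$.

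\subsection{Minimizing Risk}

The last example in \cite{EM}, based on Horst and Moreno-Bromberg \cite{HM}, has a principal who cares about the risk of her aggregate position. We treat a version with linear utilities and $n$ states of the world. A contract is a vector of payoffs $q\in Q$, and the principal starts with a liability $z_0\in\re^n$. Her coherent risk measure is given by a compact convex set $Y$ of probability vectors. She minimizes
\[
\mathcal R[v]:=\max_{y\in Y}\,y\cdot(z_0+\E\nabla v)-I[v].
\]
Let $D:=\max_{q\in Q}|z_0+q|$ and $M':=W+\max_{y\in Y}S(\bar\theta-y)$.

\begin{cor}
With $T$ runs of the algorithm and $T$ projections on $Y$ one obtains $\bar w\in\cC$ such that the expected value of $\mathcal R[\bar w]$ is at most $\inf_{\cC}\mathcal R+3\eps M'+3D/\sqrt T$.
\end{cor}
\begin{Proof}
Start from any $y_1\in Y$. In round $t$ run the algorithm with the cost $C(q)+y_t\cdot q$, whose optimal profit $\cP_t$ is at most $M'$, and call the output $w_t$. Draw a new type $\theta_t$, and set $\hat z_t:=z_0+\nabla w_t(\theta_t)$ and $z_t:=z_0+\E\nabla w_t$. Let $y_{t+1}$ be the projection of $y_t+2\hat z_t/(D\sqrt T)$ on $Y$.

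The regret bound for projected gradient steps \cite{Zi} states that $\sum_t(y-y_t)\cdot\hat z_t\le2D\sqrt T$ for all $y\in Y$. The $\hat z_t-z_t$ are martingale differences, so their sum has mean length at most $D\sqrt T$. Since $I$ is concave, $\bar w:=\frac1T\sum_tw_t$ satisfies, in expectation,
\[
\mathcal R[\bar w]\le\frac1T\sum_t\big(y_t\cdot z_t-I[w_t]\big)+\frac{3D}{\sqrt T}.
\]
By Theorem \ref{main}, and because the output never makes a loss, the conditional mean of the $t$-th term given $y_t$ is at most $y_t\cdot z_0-\cP_t+3\eps M'$. Finally, $y_t\cdot z_0-\cP_t\le\inf_{\cC}\mathcal R$.
\end{Proof}

\section{Conclusions}

For log-concave types, the exponential cost noted in \cite{EM} comes from the way convex functions are represented, and it disappears when affine pieces are replaced by plans. Like the method of \cite{EM}, ours only produces admissible functions. The result is one of complexity and structure: our constants are far too large for the algorithm to be run as it stands, and we count exact convex programs rather than bit operations. We do not know the right dependence of the number of plans on $\eps$, nor whether the exponent of $n$ can always be made independent of $\eps$.

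\appendix
\section{Some technical results}

We use the following known results. Isotropic means with mean zero and identity covariance, and $D(\cdot|\cdot)$ is relative entropy.

\begin{itemize}
\item[(F1)] An isotropic log-concave vector $X\sim\mu$ satisfies $\operatorname{Var}g(X)\le c\,\E|\nabla g(X)|^2$ \cite[Theorem 1.1]{BKL}. By \cite{GM}, $\E\exp(|g(X)-\E g(X)|/c)\le2$ for every $1$-Lipschitz $g$. Jensen's inequality then gives, for $1$-Lipschitz functions and any probability measure $\nu\le e^h\mu$,
\[
\E\max_{j\le K}|g_j(X)-\E g_j(X)|\le c\log(2K),\qquad\Big|\int g\,d\nu-\int g\,d\mu\Big|\le c(1+h).
\]
By Kantorovich duality, $\nu$ and $\mu$ have a coupling of mean distance at most $c(1+h)$.

\item[(F2)] For such an $X$, a standard Gaussian vector $G$ and any seminorm, $\E\|G\|\le c\sqrt{\log(2n)}\,\E\|X\|$. This is \cite[Theorem 1.5]{BK} combined with (F1).

\item[(F3)] A centered real log-concave variable $Z$ of standard deviation $\sigma>0$ has density at most $1/\sigma$, and $\Prob(Z\ge0)\ge1/e$ \cite[Section 5]{LV}. Hence $\E|Z|\ge\sigma/4$ and $\Prob(Z\ge\sigma/5)\ge1/6$.

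\item[(F4)] If $\mu$ is log-concave and $A$ is convex and symmetric with $\mu(A)\ge3/4$, then $1-\mu(sA)\le3^{-s/2}$ for $s\ge1$ \cite{Bo}.

\item[(F5)] Let $\nu$ be log-concave, $Y\sim\nu$, and let $(X,Y)$ be an optimal coupling for the quadratic cost of two laws with finite second moments. For $t\in[0,1]$, the law $\nu_t$ of $(1-t)X+tY$ satisfies $D(\nu_t|\nu)\le(1-t)D(\nu_0|\nu)$ (\cite{Mc}, \cite[Section 9.4]{AGS}).
\end{itemize}

From now on Assumption \ref{normal} is in force. The first lemma moves the points of $Q$ slightly, so that small sets break into a dimension-free number of much smaller ones. The use of exponential tilts of log-concave measures goes back to Klartag \cite{Kl}.

\begin{lemma}\label{flat}
For $0<\delta\le1$ there is a continuous map $T:Q\to Q$, with $|T(q)-q|\le\delta$, that has the following property. If $A\subset Q$ and $\diam A\le s$, where $0<s\le1$, then $T(A)$ is a union of at most $\exp(cs^{-4})$ sets of diameter at most $c\delta^{-2}s^{3/2}$.
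\end{lemma}
\begin{Proof}
Let $Y$ have the law $\mu$ conditioned on $\{\|y\|\le2\}$, a convex set of measure at least $1/2$. For $q\in Q$ define
\[
\psi_a(q):=\frac1a\log\E e^{aq\cdot Y},\qquad\psi:=\sum_{j\ge1}2^{-j}\psi_{8^j}.
\]
These functions are convex. They are bounded by $2$ in absolute value, and so are their derivatives $\partial_h$ along any $h\in Q-Q$. Let $T(q)$ minimize $\frac12|p-q|^2+\frac{\delta^2}8\psi(p)$ over $p\in Q$. Comparison with $p=q$ gives $|T(q)-q|\le\delta$.

Fix $q\in A$ and $p=T(q)$. For $q'\in A$ put $h=T(q')-p$. Adding the two optimality conditions,
\[
|h|^2+\frac{\delta^2}8\big(\partial_h\psi(p+h)-\partial_h\psi(p)\big)\le(q'-q)\cdot h.
\]
Thus $T$ is $1$-Lipschitz, and the right-hand side is at most $s^2$. Choose $a=8^j$ in $(s^{-3/2},8s^{-3/2}]$; the weight of $\psi_a$ in $\psi$ is $a^{-1/3}$. Let $\nu$ be the law of $Y$ reweighted by $e^{ap\cdot y}$, and let $\bar y$ be its mean. This measure is log-concave, does not depend on $q'$, and satisfies $\nu\le2e^{4a}\mu$. By the convexity of each term of $\psi$,
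\[
\frac1a\log\int e^{ah\cdot(y-\bar y)}d\nu=\psi_a(p+h)-\psi_a(p)-\partial_h\psi_a(p)\le\frac{8a^{1/3}s^2}{\delta^2}.
\]
By (F3) the left-hand side is at least $\sigma/5-(\log6)/a$, where $\sigma^2$ is the variance of $h\cdot y$ under $\nu$. Hence $\sigma\le90\delta^{-2}s^{3/2}$. Let $E$ be the span of the eigenvectors of the covariance of $\nu$ with eigenvalue at most $1/4$. Then
\begin{equation}\label{nearE}
\dist(h,E)\le2\sigma\le180\,\delta^{-2}s^{3/2}.
\end{equation}

To bound $k:=\dim E$, let $g(y)$ be the length of the projection of $y-\bar y$ on $E$. We have $\int g\,d\nu\le\sqrt k/2$. Isotropy gives $\int g^2d\mu\ge k$, so $\int g\,d\mu\ge\sqrt k-c$ by (F1). By (F1) again the two means differ by at most $ca$. Therefore $k\le ca^2\le cs^{-3}$. The ball of radius $s$ in $E$ is covered by $(3s^{-1/2})^k\le\exp(cs^{-4})$ balls of radius $s^{3/2}$. Together with $|h|\le s$ and (\ref{nearE}), this proves the lemma.
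\end{Proof}

The second lemma says that a H\"older continuous demand takes most of its values near a dimension-free number of products. For Gaussian $\mu$ it follows from Sudakov's inequality. In general $Q$ itself has no such net, as the $\ell_1$ ball and the uniform law on a cube show; in that case the statement is akin to a theorem of Austin \cite{Au}.

\begin{lemma}\label{code}
There is an absolute $\delta_0\in(0,1/100]$ with the following property. Let $0<\delta\le\delta_0$, and let $F:\re^n\to Q$ satisfy $|F(x)-F(y)|^2\le\|x-y\|/\delta$. Then there is a set $\cZ\subset Q$ with $\log|\cZ|\le\delta^{-322}$ and $\int\dist(F,\cZ)\,d\mu\le16\delta$.
\end{lemma}
\begin{Proof}
Let $\nu$ be $\mu$ conditioned on the convex set $\Omega:=\{\|x\|\le1/\delta\}$, whose measure is at least $1-\delta$. In this proof $X$ has law $\nu$. Let $H:=T\circ T\circ F$, with $T$ from Lemma \ref{flat}, so that $|H-F|\le2\delta$. Writing $\cI$ for mutual information, define
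\[
R(r):=\inf\big\{\cI(X;Z)\ \big|\ Z\text{ takes finitely many values in }Q,\ \E|H(X)-Z|\le r\big\}.
\]
This function is non-increasing, and finite for $r>0$. We claim that for $0<t\le\delta^{80}$ and $\omega:=\delta^{-8}t^{9/8}$,
\begin{equation}\label{recursion}
R(r+2\omega)\le(1-t)R(r)+t^{-3}.
\end{equation}

Let $Z$ be admissible for $R(r)$. Conditionally on each value of $Z$, couple $X$ optimally with $Y\sim\nu$, and set $X':=(1-t)X+tY\in\Omega$. By (F5),
\[
\cI(X';Z)\le\E\,D\big(\mathrm{law}(X'\mid Z)\,\big|\,\nu\big)\le(1-t)\,\cI(X;Z).
\]
Partition $\Omega$ into finitely many Borel sets of $\|\cdot\|$-diameter at most $t/\delta$, and let $V$ be the one containing $X'$. We have $\|X-X'\|\le2t/\delta$. So, given $V$, the point $X$ is confined to a set of $\|\cdot\|$-diameter at most $5t/\delta$, and $F(X)$ to a set of Euclidean diameter at most $s:=3\sqrt t/\delta$.

Apply Lemma \ref{flat} twice, first with $s$ and then with $s_1:=c\delta^{-2}s^{3/2}$. If $\delta_0$ is small, both are at most $1$. We find that, given $V$, the point $H(X)$ lies in one of at most $\exp(cs^{-4}+cs_1^{-4})\le\exp(t^{-3})$ closed sets, each of diameter at most $c\delta^{-29/4}t^{9/8}\le\omega$. Let $U$ be the index of the first one that contains it. Then $|H(X)-\phi(V,U)|\le\omega$ for some function $\phi$, and
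\[
\cI(V,U;Z)\le\cI(X';Z)+t^{-3}.
\]
Draw $\tilde Z$ from the conditional law of $Z$ given $(V,U)$, conditionally independently of $X$. The triples $(V,U,\tilde Z)$ and $(V,U,Z)$ have the same law. Hence $\cI(X;\tilde Z)\le\cI(V,U;Z)$, and
\[
\E|H(X)-\tilde Z|\le\omega+\E|\phi(V,U)-Z|\le r+2\omega.
\]
This proves (\ref{recursion}).

Iterating (\ref{recursion}) $4/t$ times with $t=2^{-i}$, and using $e^{-4}<1/32$, we get
\[
R(r)\le2\cdot16^{i+1}\quad\Longrightarrow\quad R\big(r+8\delta^{-8}2^{-i/8}\big)\le2\cdot16^{i}.
\]
Start from $r=\delta$ and an $i$ so large that the hypothesis holds, and descend to the least $i_0$ with $2^{-i_0}\le\delta^{80}$. The total increase of $r$ is at most $100\delta^2\le\delta$, wherever we started. Thus $R(2\delta)\le2\cdot16^{i_0}<32\delta^{-320}$.

It remains to apply Shannon's random coding argument. Take $Z$ with $\E|H(X)-Z|\le2\delta$ and $\cI(X;Z)\le32\delta^{-320}$. Put $\lambda(x,z):=\Prob(Z=z\mid X=x)/\Prob(Z=z)$ and $h:=33\delta^{-321}$. The variable $\log\lambda(X,Z)$ has mean $\cI(X;Z)$, and its negative part has mean at most $\E[1/\lambda]\le1$. So $\Prob(\lambda>e^h)\le\delta$. Let $\cZ$ consist of $\lceil e^h\delta^{-2}\rceil$ independent copies of $Z$. For $\nu$-almost every $x$ and every $u\ge0$,
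\[
\Prob\big(\dist(H(x),\cZ)>u\big)\le\delta+\Prob\big(|H(x)-Z|>u\mid X=x\big)+\Prob\big(\lambda>e^h\mid X=x\big).
\]
Indeed, if $\Prob(|H(x)-Z|\le u)\ge\delta e^{-h}$, the left-hand side is at most $e^{-1/\delta}\le\delta$. Otherwise $\Prob(|H(x)-Z|\le u,\ \lambda\le e^h\mid X=x)\le\delta$, and the right-hand side is at least $1$. Integrating over $u\in[0,4]$ and over $x$, we find a realization of $\cZ$ with $\int\dist(H,\cZ)\,d\nu\le10\delta$. Returning from $H$ to $F$ adds at most $2\delta$, and the complement of $\Omega$ adds at most $4\delta$. Finally, $\log|\cZ|\le\delta^{-322}$ if $\delta_0$ is small.
\end{Proof}

\end{document}
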